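# Sharp Edgeworth Expansions for the Multivariate Wald-Type Rank Statistic with Ties and Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank tests for multivariate Wilcoxon–Mann–Whitney effects treat metric, ordinal and binary outcomes alike, and they use incomplete subjects. Small sample corrections rest on Edgeworth expansions, whose usual proofs need Cramér's condition. Ordinal data violate that condition. We prove that the Wald-type rank statistic in a fixed number $d\ge2$ of variables has a chi-square expansion in powers of $1/n$ with remainder $O(n^{-(d+1)/4+\varepsilon})$, uniformly on compact subsets of $(0,\infty)$. The margins may be continuous, discrete or mixed. We assume that each missing pattern that occurs holds a share of the subjects bounded away from zero, and that one pattern recording all variables has a law with a nondegenerate product component. The covariance matrix is estimated within patterns. The exponent $(d+1)/4$ is best possible for every $d\ge2$ and at every critical value. As a consequence, a smoothed bootstrap critical value gives level error $o(1/n)$ throughout this model if and only if $d\ge4$.

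**Keywords:** Ordinal outcomes; Nonparametric effect size; Missing data; Edgeworth expansion; Cramér's condition; Bootstrap

## 1. Introduction

Clinical and behavioural studies often record several outcomes on rating scales, before and after treatment, and lose some of the measurements. Means are hard to interpret on such scales, so effects are commonly described by the probability that one response exceeds another.

Brunner and Munzel [2] developed inference for this effect in two independent samples with arbitrary ties. Brunner et al. [3] treated multivariate responses, and Konietschke et al. [4] treated incomplete pairs. Cui and Harrar [1] combined these settings and allowed general missing patterns. They showed that the Wald-type statistic has a chi-square limit, and found it liberal in small samples. Resampling tests for related models were given by Dobler et al. [5, 6]. For hypotheses stated in terms of the effects, these asymptotic results are of first order.

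The standard way to explain and remove a small sample error is an Edgeworth expansion. Such expansions are known under Cramér-type conditions for smooth functions of means [7], Hotelling's statistic [8] and U-statistics [9]. Those for univariate linear rank statistics also need smoothness conditions [10].

For discrete data the situation is different. Esseen [11] obtained the error $O(n^{-d/(d+1)})$ for the squared length of a standardized $d$-dimensional mean. Bentkus and Götze [12] improved this to $O(1/n)$ for $d\ge9$, and Götze and Zaitsev [13] for $d\ge5$. Nothing better is possible, because the distribution can have jumps of order $1/n$ in every dimension. The lattice error is then as large as the term one wants to correct. The bounds for multinomial goodness-of-fit statistics in [14–16] also stop short of $1/n$, and Frydenberg and Jensen [17] questioned whether Bartlett corrections help for discrete data. In one dimension, Decrouez and Hall [18] showed that suitably unequal sample sizes reduce lattice effects, and Götze and van Zwet [19] found oscillating terms for a discrete statistic that is not lattice valued.

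We show that the Wald-type rank statistic does not meet this barrier. Under the two assumptions of Section 3, which allow any type of margin, its expansion is valid with remainder $O(n^{-(d+1)/4+\varepsilon})$ for every fixed $d\ge2$, and the exponent cannot be increased. Each additional variable thus gains a factor $n^{-1/4}$. To our knowledge, no higher-order expansion was previously available for this statistic. For $d=2$ the exponent is the one predicted for a fixed disc by Hardy's conjecture on the circle problem (see [13]). Our proof uses the randomness of the estimated covariance matrix and says nothing about that conjecture.

Section 2 describes a motivating example and Section 3 the model. Section 4 gives the expansion and its sharpness, and Section 5 a corrected test. Section 6 discusses limitations. The proofs are in the Appendix.

## 2. Motivating Example

The asthma trial analysed in [1] uses a questionnaire with 23 items, each on a seven-point scale. The items form three domains of 5, 8 and 10 items. Some children were observed in only one of the two study periods. Item scores and domain scores take finitely many values, so Cramér's condition fails.

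A correction is nevertheless needed. In the simulations of [1] with five rounded normal variables, the Wald-type test at nominal level 5% rejects a true hypothesis in 5.5% to 14.1% of the runs.

For data of this type, our results separate two natural analyses. With three domain scores, the lattice error can be as large as the $1/n$ term. With the items of any one domain it is of smaller order. With all 23 items the remainder is $O(n^{-6+\varepsilon})$. These are asymptotic statements under the assumptions below, and they give no numerical guarantee for the 42 children analysed in [1].

## 3. Statistical Model and Hypothesis

There are $n$ independent subjects. Subject $k$ has potential responses $X_{gk}^{(l)}$ under treatment $g=1,2$ on variable $l=1,\dots,d$. Its *pattern* is the nonrandom set $S$ of coordinates $(g,l)$ that are observed. The $n_S=\pi_Sn$ subjects with pattern $S$ have a common law $P_S$. We write $X_k$ for the observed data of subject $k$, including its pattern.

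Let $m_g^{(l)}$ be the number of observations of coordinate $(g,l)$. Let $F_g^{(l)}$ be the average of their normalized distribution functions $\frac12\{P(X<x)+P(X\le x)\}$. In the model of [1] these functions all coincide. We do not require this, so our results also apply to bootstrap populations. The effects and the hypothesis are
$$p^{(l)}=\int F_1^{(l)}\,dF_2^{(l)},\qquad H_0:\ p=(p^{(1)},\dots,p^{(d)})^\top=\tfrac12\mathbf 1_d .$$

Fix $d\ge2$ and $\kappa\in(0,1)$.

**Assumption 3.1.** Every coordinate is observed in some pattern, and $n_S\ge\kappa n$ for every pattern that occurs.

This is stronger than the sample size condition of [1]. Suppose that data are missing completely at random with fixed pattern probabilities, and that every coordinate can be observed. After conditioning on the patterns, the assumption then holds outside an event of exponentially small probability.

**Assumption 3.2.** Some pattern $S_0$ contains $(1,1),\dots,(1,d)$ and satisfies
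$$P_{S_0}\ge\kappa\,\nu,\qquad \nu=\nu_1\otimes\dots\otimes\nu_d\otimes\nu_0 .$$
Here $\nu_l$ is a probability law for coordinate $(1,l)$ with $\operatorname{Var}_{\nu_l}\{F_2^{(l)}(X)\}\ge\kappa$, and $\nu_0$ is a probability law for any remaining coordinates of $S_0$.

The treatment labels may be interchanged separately for each variable, since this does not change the statistic below. The assumption excludes exact relations between the variables, but it imposes no smoothness. Provided that each $F_2^{(l)}(X_1^{(l)})$ is nondegenerate, it holds for some $\kappa$ in the following cases:

- the scales are finite and all cells of $P_{S_0}$ have positive probability;
- $P_{S_0}$ has a continuous positive density;
- $P_{S_0}$ arises from such a density by transforming coordinates separately, for example by rounding or thresholding.

This includes the three simulation families of [1] with nonsingular scale matrix.

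## 4. Asymptotic Theory

### 4.1. Effect Size and Covariance Estimators

Let $\widehat F_g^{(l)}$ be the normalized empirical distribution function of all observations of coordinate $(g,l)$, and put $\widehat p^{(l)}=\int\widehat F_1^{(l)}d\widehat F_2^{(l)}$. Define $\psi_k\in\mathbb R^d$ by
$$\psi_k^{(l)}=\frac n{m_2^{(l)}}F_1^{(l)}(X_{2k}^{(l)})-\frac n{m_1^{(l)}}F_2^{(l)}(X_{1k}^{(l)}),$$
omitting any term whose observation is missing. Define $\widehat\psi_k$ in the same way from the empirical distribution functions, and let $\overline\psi_S$ be its average over pattern $S$. Set
$$V=\frac1n\sum_k\operatorname{Cov}(\psi_k),\qquad
\widehat V=\frac1n\sum_S\frac{n_S}{n_S-1}\sum_{k\text{ with pattern }S}(\widehat\psi_k-\overline\psi_S)(\widehat\psi_k-\overline\psi_S)^\top .$$
The assumptions give $V\succeq\kappa^2\operatorname{Cov}_\nu(\psi)\succeq\kappa^3I_d$.

When whole treatments are missing, $\widehat V$ is exactly the estimator of [1]. For general patterns, [1] pools the subjects into nine classes for each pair of variables. We centre within patterns instead, which keeps $\widehat V$ positive semidefinite. Our theorems concern this version.

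The Wald-type statistic is
$$Q_n=n(\widehat p-p)^\top\widehat V^{-1}(\widehat p-p),$$
with $Q_n=0$ if $\widehat V$ is singular. Under $H_0$ it is the test statistic. For general $p$ it gives confidence ellipsoids.

### 4.2. Asymptotic Expansion

Let $G_0$ be the $\chi^2_d$ distribution function, and let
$$\mathcal E_n(x)=G_0(x)+\sum_{j=1}^d n^{-j}G_j(x)$$
be the formal Edgeworth expansion constructed in Appendix A.2. Each $G_j$ is a finite linear combination of the $\chi^2_d,\chi^2_{d+2},\dots$ distribution functions. Its coefficients depend on the $P_S$ and $\pi_S$, and are bounded in terms of $d$ and $\kappa$.

**Theorem 4.1.** *Let $d\ge2$, $\varepsilon>0$ and $0<x_0<x_1<\infty$. There is a constant $C=C(d,\kappa,\varepsilon,x_0,x_1)$ such that, under Assumptions 3.1 and 3.2 and for $n\ge2/\kappa$,*
$$\sup_{x_0\le x\le x_1}\big|P(Q_n\le x)-\mathcal E_n(x)\big|\le C\,n^{-(d+1)/4+\varepsilon}.$$

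*Proof.* See Appendix A.2–A.5. ∎

Thus every term $n^{-j}G_j$ with $4j\le d$ is valid.

The proof uses a feature of these estimators. Exchanging the values of one coordinate between two subjects of the same pattern leaves $\widehat p$ unchanged but moves $\widehat V$. A Gaussian integral makes the phase in the characteristic function of $Q_n$ linear in $\widehat V$. Random exchanges then remove every frequency, unless a certain matrix of rank one lies close to an integer matrix. A count from the geometry of numbers shows that this is rare.

### 4.3. Sharpness

**Theorem 4.2.** *Let $d\ge2$, let Assumptions 3.1 and 3.2 hold, and let variable $l$ take values in $\{1,\dots,N_l\}$. Suppose that the $\pi_S$ and all cell probabilities are fixed rational numbers. Suppose also that each $P_S$ is invariant under reversing all scales simultaneously, so that $H_0$ holds. Let $n$ run through the values for which all expected cell counts are integers.*

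*For every $x>0$ there is a sequence $\Delta_n$ with*
$$\liminf\Delta_n<0<\limsup\Delta_n$$
*such that, for every constant $C$ and uniformly in $|y-x|\le C/n$,*
$$P(Q_n\le y)=\mathcal E_n(y)+n^{-(d+1)/4}\{\Delta_n+o(1)\}.$$

*Proof.* See Appendix A.6, where $\Delta_n$ is given explicitly. ∎

The hypotheses hold, for example, in a design with complete cases and independent uniform responses on scales with at least two points.

## 5. Test Statistics and Small Sample Approximation

Let $x_\alpha$ be the upper $\alpha$-quantile of $\chi^2_d$. For $d\ge4$, Theorem 4.1 identifies the leading error of the uncorrected test:
$$P(Q_n>x_\alpha)=\alpha-n^{-1}G_1(x_\alpha)+o(1/n).$$
This term can be estimated without a formula for $G_1$. The following procedure is a Bartlett-type correction in the spirit of [20], computed with a flat-top kernel [21].

Fix a real, even Schwartz function $\rho$ whose Fourier transform $\int\rho(y)e^{-2\pi ity}dy$ equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\Theta(y)=\int_{-\infty}^y\rho$.

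**Approximation Procedure.** Resample subjects within each pattern, and let $Q_n^*=n(\widehat p^*-\widehat p)^\top\widehat V^{*-1}(\widehat p^*-\widehat p)$. With $E^*$ denoting bootstrap expectation, use the critical value
$$\widehat x_\alpha=x_\alpha+\frac{1-\alpha-E^*\Theta\{n^{1/4}(x_\alpha-Q_n^*)\}}{G_0'(x_\alpha)} .$$

**Theorem 5.1.** *Let $d\ge2$, $0<\alpha<1$ and $\varepsilon>0$, and let Assumptions 3.1 and 3.2 hold.*

1. *Uniformly over these models,*
$$P(Q_n>\widehat x_\alpha)=\alpha+O\big(n^{-\min(d+1,\,6)/4+\varepsilon}\big).$$
2. *If the $P_S$ are fixed and finitely supported, the same order holds for the ordinary bootstrap critical value, the upper $\alpha$-quantile of $Q_n^*$.*
3. *In the setting of Theorem 4.2, with $x=x_\alpha$ and $d\le4$,*
$$P(Q_n>\widehat x_\alpha)=\alpha-n^{-(d+1)/4}\{\Delta_n+o(1)\}.$$

*Proof.* See Appendix A.7. ∎

By parts 1 and 3, the procedure has level error $o(1/n)$ in all models satisfying the assumptions exactly when $d\ge4$.

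## 6. Discussion

Under the stated assumptions, ties do not obstruct higher-order inference with the Wald-type rank statistic once there are four variables. One expansion and one correction serve for continuous, ordinal, binary and mixed outcomes.

Several questions remain open. We have not treated the ANOVA-type statistic, since our proof uses the full inverse of $\widehat V$. The dimension is fixed, the constants are not quantified, and very small patterns are excluded. We do not know whether the factor $n^\varepsilon$ in Theorem 4.1 can be removed. The order $n^{-3/2}$ in Theorem 5.1 comes from estimating $G_1$, and we do not claim that it is optimal. The accuracy of the correction at practical sample sizes has not been studied by simulation.

## Appendix

### A.1. Notation and Standard Facts

Put
$$R=\sqrt n,\qquad D=\frac{d+1}2,\qquad Z=R(\widehat p-p),\qquad z=\widehat V^{-1/2}Z,$$
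with $z=0$ if $\widehat V$ is singular. Then $Q_n=|z|^2$, and the target order is $R^{-D}$. Define
$$H(x)=P(Q_n\le x),\qquad H_T(x)=E\,\Theta\{T(x-Q_n)\}=\int H(x-y/T)\rho(y)\,dy .$$
The point $x$ ranges over a compact interval in $(0,\infty)$. We may assume that $n$ is large.

Write $e(y)=e^{2\pi iy}$ and $\tilde g(s)=\int g(\zeta)e(-s\cdot\zeta)d\zeta$. The Euclidean norm is $|\cdot|$, and $\|y\|$ is the distance from $y$ to the nearest integer.

From now on, $\varepsilon>0$ is a sufficiently small auxiliary parameter. A quantity is *negligible* if it is $O(R^{-J})$ for every $J$. We write $A\lessapprox B$ if $A=O(R^{C_d\varepsilon}B)$, where $C_d$ depends only on $d$. In A.2–A.5 all constants are uniform over the model.

We use the following standard facts.

- **Van der Corput's lemma** [22, Ch. VIII]. If $|f''|\ge\lambda$ on an interval, then $|\int a\,e(f)|\le C\lambda^{-1/2}(\sup|a|+\int|a'|)$. If $f'$ is monotone and $|f'|\ge\lambda$, the same holds with $\lambda^{-1}$ in place of $\lambda^{-1/2}$.
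- **Balls** [22, Ch. VIII]. The Fourier transform of the indicator of $\{|\zeta|^2\le x\}$ is $O(x^{(d-1)/4}|s|^{-D})$ for all $x>0$. For $x$ in a compact subset of $(0,\infty)$ and $|s|\ge1$, it equals
$$\pi^{-1}x^{(d-1)/4}|s|^{-D}\cos(2\pi\sqrt x\,|s|-\pi D/2)+O(|s|^{-D-1}).\tag{1}$$
- **Blichfeldt and Minkowski** [23]. Let $\Gamma$ be a lattice of rank $j$. A symmetric convex body in its span that contains $j$ independent lattice points contains at most $C_j\operatorname{vol}/\det\Gamma$ lattice points. Also, $\Gamma$ has a basis whose lengths have product at most $C_j\det\Gamma$.

### A.2. Low Frequencies

This subsection uses only Assumption 3.1 and $V\succeq cI_d$. The method follows the usual treatment of U-statistics [9].

A *form of degree $j$* is a variable
$$R^{-j}\sum_{k_1,\dots,k_j=1}^nh(X_{k_1},\dots,X_{k_j}),$$
where $h$ is bounded and has mean zero in each argument under every $P_S$. Products of forms are forms, and their degrees add.

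In an even moment of a form, a term vanishes unless every subject in it occurs at least twice. Counting the other terms shows that each $L^q$ norm of a form is $O(1)$. The same count shows that the part of the sum with at least one index in a given set of $m$ subjects has $L^q$ norm $O(\sqrt{m/n})$.

The entries of $\widehat p$ and $\widehat V$ are finite sums of averages $n^{-j}\sum h(X_{k_1},\dots,X_{k_j})$, with bounded kernels that do not depend on the $P_S$. Some are multiplied by $n_S/(n_S-1)=(1-\pi_S^{-1}R^{-2})^{-1}$. In each argument, write the point mass at $X_k$ as $P_S+(\delta_{X_k}-P_S)$, where $S$ is the pattern of $k$. Each average becomes a sum of terms $R^{-i}$ times a form of degree $i$.

Hence each $L^q$ norm of $\widehat V-V$ is $O(1/R)$. Taylor expansion of $\widehat V^{-1/2}$ gives, for every $J$ and outside an event of negligible probability,
$$z=\sum_{j=0}^JR^{-j}Z_j+O(R^{-J-1/2}).\tag{2}$$
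The entries of $Z_j$ are sums of forms whose degrees have the parity of $j+1$. Those of $Z_1$ have degree two, and
$$Z_0=R^{-1}\sum_k\xi_k,\qquad \xi_k=V^{-1/2}(\psi_k-E\psi_k).$$

Let $\phi(s)=E\,e(s\cdot z)$. With $\xi,\xi'$ independent summands from pattern $S$, put $\phi_S(\lambda)=E\,e(\lambda\cdot\xi)$ and
$$\eta(\lambda)=\max_S\big(E\|\lambda\cdot(\xi-\xi')\|^2\big)^{1/2}.$$
The function $\eta$ is even and subadditive, and $\eta(\lambda)\le C|\lambda|$. The summands are bounded and $\operatorname{Cov}Z_0=I_d$, so $\eta(\lambda)\ge|\lambda|$ for $|\lambda|\le c_0$. Two points of $\{\eta\le y\}$ within distance $c_0$ of each other are therefore within distance $2y$. It follows that, for every unit cube $\mathcal C$,
$$\operatorname{vol}\{\lambda\in\mathcal C:\eta(\lambda)\le y\}\le Cy^d.\tag{3}$$

**Lemma A.1.**

(i) *There are polynomials $\Pi_j$ with bounded degrees and coefficients, satisfying $\Pi_0=1$ and $\Pi_j(-s)=(-1)^j\Pi_j(s)$, such that*
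$$\Big|\phi(s)-e^{-2\pi^2|s|^2}\sum_{j=0}^{2d}R^{-j}\Pi_j(s)\Big|\lessapprox R^{-2d-1/2}\qquad(|s|\le R^{3\varepsilon}).$$

(ii) *If $|\lambda|\le R^{1-3\varepsilon}$ and $\eta(\lambda)\ge R^{-1+2\varepsilon}(1+|\lambda|)$, then $\phi(R\lambda)$ is negligible.*

*Proof.* (i) Insert (2) with $J=2d$, and expand $e(s\cdot\sum_{j\ge1}R^{-j}Z_j)$ to order $2d$. Within the stated error, $\phi(s)$ is a finite sum of terms $R^{-j}s^aE[Ue(s\cdot Z_0)]$. Here $a$ is a multi-index and $U$ is a form of degree $q\equiv j+|a|\pmod2$.

Group the index tuples of $U$ by their coincidences and patterns. Suppose that a group involves $b$ distinct subjects, of which $b_1$ occur once. Its contribution to $E[Ue(s\cdot Z_0)]$ is the product of three factors.

- The first is $R^{-q}$ times the number of tuples, which is a polynomial in $n$ of degree $b$.
- The second is the expectation over the $b$ subjects. It is analytic in $s/R$ and vanishes to order $b_1$, because $e(s\cdot\xi_k/R)$ may be replaced by $e(s\cdot\xi_k/R)-1$ for a subject that occurs once.
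- The third is $\prod_S\phi_S(s/R)^{n\pi_S-b_S}$, where $b_S$ counts the selected subjects of pattern $S$. It equals $e^{-2\pi^2|s|^2}$ times an expansion in $1/R$ with polynomial coefficients.

Since $2b-b_1\le q$, no positive power of $R$ occurs. Taylor's formula gives the asserted expansion, with an additional error $O(R^{-2d-1}(1+|s|)^{C_d})$. Every term is unchanged under $(s,R)\mapsto(-s,-R)$, which proves the parity statement.

(ii) Choose a block of $m=\lfloor R^{2-3\varepsilon}(1+|\lambda|)^{-2}\rfloor$ subjects from a pattern $S$ that attains $\eta(\lambda)$. By (2),
$$R\lambda\cdot z=\lambda\cdot\sum_k\xi_k+U+U'+O(R^{2-J}),$$
where $U$ does not involve the block, and each $L^q$ norm of $U'$ is $O(|\lambda|\sqrt{m/n})=O(R^{-\varepsilon})$.

Replace $e(U')$ by its Taylor polynomial of order $q$, at cost $O(R^{-q\varepsilon})$. This polynomial is a sum of polynomially many, polynomially bounded terms, each involving a bounded number of subjects. In the expectation of each term, the other subjects of the block factor out. Since $|\phi_S(\lambda)|^2\le1-8\eta(\lambda)^2$, they contribute at most
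$$|\phi_S(\lambda)|^{m-C}\le C\exp(-cR^{\varepsilon}).$$
As $J$ and $q$ are arbitrary, the claim follows. ∎

Define $G_j(x)$ as the mass of $\{|\zeta|^2\le x\}$ under the signed measure with characteristic function $e^{-2\pi^2|s|^2}\Pi_{2j}(s)$. The terms of odd order give this ball mass zero. By construction, the coefficients of $G_j$ are smooth functions of the $\pi_S$, of $V$, and of finitely many integrals of bounded kernels against products of the $P_S$. These kernels do not depend on the $P_S$.

Put $g(\zeta)=\Theta\{T(x-|\zeta|^2)\}$, so that $H_T(x)=\int\tilde g(s)\phi(s)ds$.

**Lemma A.2.** *Let $0<\gamma\le1/8$ and $R^{1/2}\le T\le R^{1+\gamma}$. Then*
$$H_T(x)=\mathcal E_n(x)+\int_{c_0R\le|s|\le R^{1+2\gamma}}\tilde g(s)\phi(s)\,ds+O(R^{-2d}).\tag{4}$$
*The integral is $O(R^{-D+6d\gamma})$. It is negligible if $T=R^{1/2}$.*

*Proof.* Take $\varepsilon\le\gamma$. The function $g$ is a signed mixture of indicators of balls, and each derivative costs a factor $T$. Therefore
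$$|\tilde g(s)|\le C(1+|s|)^{-D},\qquad|\tilde g(s)|\le C_J(1+|s|/T)^{-J}.$$

By Lemma A.1(i), the region $|s|\le R^{3\varepsilon}$ contributes $\int\mathcal E_n(x-y/T)\rho(y)dy+O(R^{-2d})$. All moments of $\rho$ of positive order vanish, and $\mathcal E_n$ is bounded and is smooth near $x$. This contribution is thus $\mathcal E_n(x)+O(R^{-2d})$.

The region $R^{3\varepsilon}<|s|<c_0R$ is negligible by Lemma A.1(ii). The second bound on $\tilde g$ disposes of $|s|>R^{1+2\gamma}$, and of all $|s|\ge c_0R$ when $T=R^{1/2}$.

In the remaining region, Lemma A.1(ii) and (3) show that $\phi$ is negligible outside a set of volume
$$CR^d\,R^{2d\gamma}\,(R^{-1+2\varepsilon+2\gamma})^d\le CR^{6d\gamma}.$$
On that set, $|\tilde g|\le CR^{-D}$. ∎

### A.3. Exchanging Values between Subjects

We condition so that only independent signs remain, a device related to the symmetrization in [12].

Generate each subject of pattern $S_0$ by first tossing a coin, which selects the component $\nu$ with probability $\kappa$. Call such a subject *regular*. Divide the pattern into two halves, and arrange the first half in pairs. A pair is *active* if both subjects are regular and, for every $l$, their values of $F_2^{(l)}(X_1^{(l)})$ differ by at least $\sqrt\kappa$. For a regular pair, each difference is bounded by one and has mean square at least $2\kappa$. Hence a pair is active with probability at least $\kappa^{d+2}$.

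Let $\mathcal F$ record the coins and all the data, with one exception. For each active pair $j$ and each $l$, it does not record which subject has the larger value of coordinate $(1,l)$. Given $\mathcal F$, these choices are independent uniform signs $\sigma_{jl}$. The empirical margins, the $\overline\psi_S$ and $Z$ are $\mathcal F$-measurable.

The sum of the two vectors $\widehat\psi_k$ in a pair does not depend on the signs. Consequently
$$\widehat V=V_*+\frac1{8n}\sum_{j\text{ active}}Y_jY_j^\top,\qquad Y_{jl}=b_{jl}+\sigma_{jl}a_{jl},\tag{5}$$
where $V_*$ and $b_{jl}$ are $\mathcal F$-measurable. For the pair $j=\{k,k'\}$,
$$a_{jl}=2\Big(\frac{n_{S_0}}{n_{S_0}-1}\Big)^{1/2}\frac n{m_1^{(l)}}\big|\widehat F_2^{(l)}(X_{1k}^{(l)})-\widehat F_2^{(l)}(X_{1k'}^{(l)})\big|.$$

Let $\mathcal G\subset\mathcal F$ also omit the treatment 1 values of the regular subjects in the second half. The $\widehat F_2^{(l)}$ and the $a_{jl}$ are $\mathcal G$-measurable. Let $\Omega_0\in\mathcal G$ be the event that

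- there are at least $cn$ active pairs;
- there are at least $cn$ regular subjects in the second half;
- $\sup|\widehat F_2^{(l)}-F_2^{(l)}|\le\sqrt\kappa/4$ for all $l$.

For small $c$, its complement has negligible probability by the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities. On $\Omega_0$ we have $c\le a_{jl}\le C$.

Given $\mathcal G$, the coordinates of $Z$ are independent. On $\Omega_0$, each is a constant plus $R^{-1}$ times a sum of at least $cn$ bounded i.i.d. variables with variance bounded below. The Berry–Esseen theorem gives
$$P(|Z-\zeta|\le r\mid\mathcal G)\le Cr^d\qquad(\zeta\in\mathbb R^d,\ r\ge1/R).\tag{6}$$

Put $\delta=R^{-1+\varepsilon}$ and $u=V^{-1}Z$, and define
$$\Omega=\Omega_0\cap\{|E(\widehat V\mid\mathcal F)-V|\le\delta\}\cap\{|u^\top Vu-x|\le R^{-1+2\varepsilon}\},\qquad\Omega'=\{|\widehat V-V|\le2\delta\}.$$
Then $\Omega\in\mathcal F$, and $|u|\asymp1$ on $\Omega$. By (5) and Hoeffding's inequality, on $\Omega$ the complement of $\Omega'$ has negligible conditional probability.

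Apart from an event of negligible probability, $|Q_n-x|\le\delta$ implies $\Omega\cap\Omega'$. Covering the shell in the definition of $\Omega$ by balls and using (6), we obtain
$$P(|Q_n-x|\le\delta)\lessapprox1/R.\tag{7}$$

Call $w\in\mathbb R^d$ *resonant* for the active pair $j$ if
$$\|a_{jl}a_{jl'}w_lw_{l'}/n\|\le\delta\quad\text{for all }l\ne l'.$$
Let $\mathcal R$ be the set of $w$ that are resonant for at least half of the active pairs. This set is determined by $\mathcal G$.

**Lemma A.3.** *Let $A(M)$ be a function of symmetric matrices $M$ with $|M-V|\le2\delta$, possibly depending on $\mathcal F$. Suppose that its derivatives of each order $j\ge0$ are bounded by $C_jR^{(1-2\varepsilon)j}$. On $\Omega$, uniformly in $w\notin\mathcal R$, the quantity*
$$E\big[1_{\Omega'}A(\widehat V)\,e(\pm w^\top\widehat Vw)\mid\mathcal F\big]$$
*is negligible.*

*Proof.* Replace $A$ by its Taylor polynomial of order $q$ at $V$, at cost $O(R^{-q\varepsilon})$. Then remove the indicator, at negligible cost. By (5), the polynomial is a sum of polynomially many, polynomially bounded terms. Each depends on the signs of at most $q$ pairs.

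Every other active pair contributes the factor $E[e(\pm(w\cdot Y_j)^2/(8n))\mid\mathcal F]$. Suppose that resonance fails for this pair at $l,l'$, and fix its other signs. What remains is the average of four numbers $e(t_1),\dots,e(t_4)$ with
$$t_1-t_2-t_3+t_4=\pm a_{jl}a_{jl'}w_lw_{l'}/n .$$
Some $\|t_i-t_{i'}\|$ is at least $\delta/2$, so the average has modulus at most $1-c\delta^2$. There are at least $cn$ such pairs. Their product is at most $\exp(-cR^{2\varepsilon})$, and $q$ is arbitrary. ∎

### A.4. The Volume of the Resonant Set

We count matrices by their row lattices, as Katznelson [24] did for matrices of fixed rank.

**Lemma A.4.** *Let $\delta$ be sufficiently small in terms of $d$, and let $\tau\ge2$ satisfy $\tau\delta^{d/2-1}\le1$. The set of $y\in\mathbb R^d$ with*
$$|y|^2\le\tau,\qquad\|y_ly_{l'}\|\le\delta\ \ (l\ne l'),\qquad\max_{l\ne l'}|y_ly_{l'}|>\delta$$
*has volume at most $C\delta^{d-1}\tau^{3/2}(\log 2\tau)^{C}$, where $C$ depends only on $d$.*

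*Proof.* Put $m_1=\lfloor d/2\rfloor$ and $m=\lceil d/2\rceil$. For each such $y$, there is a splitting of the coordinates into $y'\in\mathbb R^{m_1}$ and $y''\in\mathbb R^m$ for which $y'y''^\top$ is entrywise within $\delta$ of a nonzero integer matrix $B$. It suffices to treat one splitting.

*Counting the matrices.* Consider those $B$ whose entries are at most $b$ in absolute value, where $1\le b\le4\tau$. Let $k_1$ be a longest row. Each row is within $C\delta$ of a multiple of $y''$, and $|k_1|\ge1$. Hence all rows lie in the tube
$$\{ak_1+v:\ |a|\le4,\ |v|\le C\delta\}.$$
Let $\Gamma\subset\mathbb Z^m$ be the lattice generated by the rows, and let $j$ be its rank. The section of the tube by the span of $\Gamma$ has volume at most $CL$, where $L=b\delta^{j-1}$.

By Blichfeldt's bound, $1\le\det\Gamma\le CL$. Given $\Gamma$, the same bound leaves at most $Cb^j/\det\Gamma$ choices for $k_1$. It then leaves at most $CL/\det\Gamma$ choices for each other row.

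By Minkowski's bound, a lattice with $X\le\det\Gamma<2X$ has a basis of integer vectors whose lengths have product at most $CX$. Splitting the lengths dyadically shows that there are at most $CX^m(\log2X)^j$ such lattices.

Sum over dyadic $X\le CL$, using $m\ge m_1$. Up to a constant and a power of $\log2\tau$, the number of matrices of rank $j$ is at most
$$b^jL^{m-1}=b^m(b\delta^{m-1})^{j-1}\le Cb^m .$$

*The volume for one matrix.* Suppose that the entry of $B$ of largest absolute value is $B_{11}$, with $|B_{11}|=b$. Then $|y_1'y_1''|\ge b/2$, so $\lambda=|y_1'|$ lies in $[b/(2\sqrt\tau),\sqrt\tau]$. Given $y_1'$, each coordinate of $y''$ lies in an interval of length $2\delta/\lambda$. Each remaining coordinate of $y'$ then lies in an interval of length at most $4\delta\lambda/b$. Since $m-m_1\in\{0,1\}$, the volume is at most
$$C\delta^{d-1}b^{1-m_1}\int_{b/(2\sqrt\tau)}^{\sqrt\tau}\lambda^{m_1-1-m}d\lambda\le C\delta^{d-1}b^{1-m}\sqrt\tau\,\log2\tau .$$
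Multiply by the count, and sum over dyadic ranges of $b$. ∎

### A.5. Proof of Theorem 4.1

Put $\theta(y)=\Theta(2y)-\Theta(y)$. This is a real Schwartz function with $\tilde\theta$ supported in $1\le|t|\le4$. We have
$$H_{2T}(x)-H_T(x)=E\,\theta\{T(x-Q_n)\},\qquad\theta\{T(x-Q_n)\}=\frac1T\int\tilde\theta(t/T)\,e\{t(x-Q_n)\}\,dt.\tag{8}$$
For $T\ge R$, the variable $\theta\{T(x-Q_n)\}$ is negligible unless $|Q_n-x|\le\delta$. We may therefore insert $1_{\Omega\cap\Omega'}$ when convenient.

Fix a smooth function $\beta:\mathbb R^d\to[0,1]$ that equals one on the unit ball and vanishes outside the ball of radius two.

**Lemma A.5.** *If $T=RK$ with $R^{5\varepsilon}\le K\le R^{1-5\varepsilon}$, then*
$$|H_{2T}(x)-H_T(x)|\lessapprox R^{-D}K^{-(d-1)/2}.$$

*Proof.* Put $r=R^{3\varepsilon}/K$. Call the $2d$ points $\pm(x/V_{ll})^{1/2}V^{1/2}\mathbf e_l$ the *poles*, where $\mathbf e_l$ is the $l$th unit vector. Their mutual distances are bounded below. Let $b(\zeta)$ be the sum of $\beta\{(\zeta-\zeta_0)/r\}$ over the poles $\zeta_0$. Split the expectation in (8) with the weights $1-b(z)$ and $b(z)$.

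*Away from the poles.* Work on $\Omega\cap\Omega'$, where $z=V^{1/2}u+O(\delta)$. If $\max_{l\ne l'}|u_lu_{l'}|\le cr$ for a small constant $c$, then $z$ is within $r$ of a pole, and $1-b(z)=0$.

Otherwise, take $T\le|t|\le4T$ and $w=|t|^{1/2}u$. For some $l\ne l'$ and every active pair $j$,
$$cR^{-1+3\varepsilon}\le|a_{jl}a_{jl'}w_lw_{l'}|/n\le CR^{-5\varepsilon}.$$
Hence $w\notin\mathcal R$. Use the identity
$$Q_n=2u\cdot Z-u^\top\widehat Vu+u^\top(\widehat V-V)\widehat V^{-1}(\widehat V-V)u,$$
and apply Lemma A.3 to
$$A(M)=\{1-b(M^{-1/2}Z)\}\,e\{-t\,u^\top(M-V)M^{-1}(M-V)u\}.$$
Each derivative of $A$ costs at most $C(r^{-1}+T\delta+\sqrt T)\le CR^{1-2\varepsilon}$, as required. This part of (8) is therefore negligible.

*Near a pole $\zeta_0$.* Put
$$f_0(\zeta)=\theta\{T(x-|\zeta|^2)\},\qquad f(\zeta)=f_0(\zeta)\,\beta\Big(\frac{\zeta-\zeta_0}r\Big),\qquad\phi_0(s)=E\Big[\beta\Big(\frac{z-\zeta_0}{2r}\Big)e(s\cdot z)\Big].$$
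Then $Ef(z)=\int\tilde f(s)\phi_0(s)ds$. We bound the size and the effective support of both factors.

By the Fresnel integral,
$$\tilde f_0(s)=\frac1T\int\tilde\theta(t/T)(2it)^{-d/2}\,e\{tx+|s|^2/(4t)\}\,dt.$$
If $|s|\le cT$, the phase has first derivative at least $x/2$. Otherwise its second derivative has modulus at least $c/T$. Van der Corput's lemma gives $|\tilde f_0|\le CT^{-D}$. The Fourier transform of the cutoff has bounded $L^1$ norm, so $|\tilde f|\le CT^{-D}$ as well.

A derivative of $f$ costs $CT$ in the direction of $\zeta_0$, and $CTr=CR^{1+3\varepsilon}$ in the perpendicular directions. Write $s=R\lambda$. At negligible cost, we may restrict $\lambda$ to a cylinder of length $2KR^\varepsilon$ and radius $R^{4\varepsilon}$ centred at the origin. This cylinder is covered by $\lessapprox K$ unit cubes.

By (6), $|\phi_0|\le Cr^d$. Fourier expansion of the cutoff writes $\phi_0(s)$ as a combination, with bounded total weight, of values $\phi(s+v)$ with $|v|\le R^\varepsilon/r\le K$, plus a negligible term. By Lemma A.1(ii), $\phi_0(R\lambda)$ is negligible in the cylinder unless $\eta(\lambda)\lessapprox K/R$. Using (3),
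$$|Ef(z)|\lessapprox T^{-D}\,r^d\,R^d\,K\,(K/R)^d\lessapprox R^{-D}K^{-(d-1)/2}.\qquad∎$$

**Lemma A.6.** *If $R^{2-5\varepsilon}\le T\le R^{D+1/4}$, then*
$$|H_{2T}(x)-H_T(x)|\lessapprox R^{-D-3/4}.$$

*Proof.* The range is empty for $d=2$, so let $d\ge3$. Put $\tau=T/n$ and $r=R^{-1+4\varepsilon}$. By complex conjugation, it suffices to treat $t>0$ in (8).

On $\Omega\cap\Omega'$, up to a negligible error,
$$e(-tQ_n)=(-2i)^{d/2}(\det\widehat V)^{1/2}\int e\big(w^\top\widehat Vw-2\sqrt t\,w\cdot Z\big)\,\beta\Big(\frac{w/\sqrt t-u}r\Big)dw.$$
Without the cutoff, this is the Fresnel integral. The cutoff equals one within distance $r\sqrt t/2\ge R^{\varepsilon}$ of the stationary point $\sqrt t\,\widehat V^{-1}Z$, so integration by parts controls the error.

Integrate over $t$ first. The contribution of $t>0$ to (8) becomes a constant times
$$E\Big[1_\Omega\int L(w,Z)\,E\big\{1_{\Omega'}(\det\widehat V)^{1/2}e(w^\top\widehat Vw)\mid\mathcal F\big\}\,dw\Big],\tag{9}$$
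where
$$L(w,Z)=\frac1T\int_T^{4T}\tilde\theta(t/T)\,\beta\Big(\frac{w/\sqrt t-u}r\Big)e(tx-2\sqrt t\,w\cdot Z)\,dt .$$
In the variable $\sqrt t$, the phase has second derivative $2x$. The amplitude has supremum and total variation $O(T^{-1/2})$. Thus $|L|\le CT^{-1/2}$.

On $\Omega$, the condition $L\ne0$ forces $|w|\asymp\sqrt T$ and places $u$ within $2r$ of the ray through $w$. The shell condition then places $Z$ within $Cr$ of the point $\sqrt x\,Vw/(w^\top Vw)^{1/2}$.

By Lemma A.3, only $w\in\mathcal R$ contribute to (9). Since $\mathcal R$ is determined by $\mathcal G$, (6) bounds (9), up to a negligible term, by
$$CT^{-1/2}r^d\,E\big[1_{\Omega_0}\operatorname{vol}\{w\in\mathcal R:|w|\asymp\sqrt T\}\big].$$

By Markov's inequality, this volume is at most twice the largest such volume for a single active pair $j$. For that pair, substitute $y_l=a_{jl}w_l/R$. Then $|y|^2\asymp\tau$, and $\|y_ly_{l'}\|\le\delta$ for all $l\ne l'$.

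The part on which all $|y_ly_{l'}|\le\delta$ has $y$-volume at most $C\sqrt\tau(\delta/\sqrt\tau)^{d-1}$. For the rest, apply Lemma A.4 with $C(1+\tau)$ in place of $\tau$. Its hypothesis holds because
$$(1+\tau)\delta^{d/2-1}\lessapprox R^{(d-3)/2+1/4-(d-2)/2}=R^{-1/4}.$$
Since $\tau\ge R^{-5\varepsilon}$, the total $y$-volume is $\lessapprox\delta^{d-1}\tau^{3/2}$. Therefore (9) is
$$\lessapprox T^{-1/2}r^dR^d\delta^{d-1}\tau^{3/2}\lessapprox R^{-d}\tau\le R^{-D-3/4}.\qquad∎$$

**Lemma A.7.** *If $0<\gamma\le1/8$ and $R^{1+\gamma}/2\le T_1\le R^{1+\gamma}$, then*
$$H(x)=H_{T_1}(x)+O(R^{-D-\gamma/4}).$$

*Proof.* Choose $\varepsilon$ small in terms of $d$ and $\gamma$. Let $T$ be the largest number of the form $2^iT_1$ not exceeding $R^{D+1/4}$. Summing Lemmas A.5 and A.6 gives
$$H_T-H_{T_1}=O(R^{-D-\gamma/4})$$
on every compact subset of $(0,\infty)$. By (7), $|H_{T_1}'|\lessapprox R^\gamma$ there.

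Take a nonnegative Schwartz function $\omega$ with $\omega\ge1$ on $[-1,1]$ and $\tilde\omega$ supported in $[-1,1]$. Since $\tilde\rho=1$ on this support,
$$P(|Q_n-x|\le1/T)\le E\,\omega\{T(x-Q_n)\}=\int\omega'(y)H_T(x-y/T)\,dy .$$
Because $\int\omega'=0$, the two preceding bounds show that the right side is $O(R^{-D-\gamma/4})$.

This bound on the increments of $H$, together with the rapid decay of $\rho$, gives $H-H_T=O(R^{-D-\gamma/4})$. ∎

Lemmas A.2 and A.7 give $H(x)-\mathcal E_n(x)=O(R^{-D+6d\gamma})$. Since $\gamma$ is arbitrarily small, Theorem 4.1 follows. ∎

### A.6. Proof of Theorem 4.2

*The resonant frequencies.* The possible values of $\psi_k$ are rational vectors. Hence $\Lambda=\{\lambda:\eta(\lambda)=0\}$ is a lattice of full rank. The function $\eta$ is continuous and $\Lambda$-periodic, and $\eta(\lambda)\ge|\lambda|$ near zero. Thus $\eta(\lambda)\ge c\operatorname{dist}(\lambda,\Lambda)$.

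The expected cell counts are integers, so $\sum_k\xi_k$ is an integer combination of differences of possible summands within patterns. Therefore $e(R\lambda\cdot Z_0)=1$ for $\lambda\in\Lambda$.

Fix a small $\gamma>0$. Let $R_0$ be the power of two with $R_0\le R<2R_0$, and put $K=R_0^\gamma$ and $T=RK$. Apply Lemma A.7 and (4) at the point $y$. By Lemma A.1(ii),
$$H(y)-\mathcal E_n(y)=\sum_{\substack{\lambda\in\Lambda\\0<|\lambda|\le R^{2\gamma}}}\int_{|v|\le R^{5\gamma}}\tilde g(R\lambda+v)\,\phi(R\lambda+v)\,dv+o(R^{-D}).\tag{10}$$

*The factor $\tilde g$.* Put $\zeta_\lambda=\sqrt x\,\lambda/|\lambda|$. Use (1) in the representation of $g$ as a mixture of balls, and expand the radius and $|R\lambda+v|$ to first order. Uniformly in (10),
$$\tilde g(R\lambda+v)=\frac{x^{(d-1)/4}}{\pi(R|\lambda|)^D}\,\tilde\rho\Big(\frac{|\lambda|}{2K\sqrt x}\Big)\cos\Big(2\pi R\sqrt x\,|\lambda|+2\pi v\cdot\zeta_\lambda-\frac{\pi D}2\Big)+O(R^{-D-1+C_d\gamma}).$$

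*The factor $\phi$.* By (2),
$$\phi(R\lambda+v)=E\,e(v\cdot Z_0+\lambda\cdot Z_1)+O(R^{-1+C_d\gamma}).$$
Let $W$ be the vector of centred cell counts divided by $R$. Then $Z_0$ is linear in $W$, and $Z_1$ is homogeneous quadratic in $W$. As a function of $W$, the integrand has third derivatives $O(R^{C_d\gamma}(1+|W|)^3)$. Lindeberg replacement therefore lets us take $W$ Gaussian with the same covariance, at cost $O(R^{-1+C_d\gamma})$.

For Gaussian $W$, put
$$J_\lambda(\zeta)=E\{e(\lambda\cdot Z_1)\mid Z_0=\zeta\}.$$
The expectation above is then $\int e(v\cdot\zeta)\varphi(\zeta)J_\lambda(\zeta)d\zeta$, where $\varphi$ is the standard normal density on $\mathbb R^d$. The symmetry $W\mapsto-W$ shows that $J_\lambda$ is even.

Each derivative of $\varphi J_\lambda$ costs at most $C(1+|\lambda|)$ in $L^1$. After these replacements, the integrals in (10) may therefore be extended to all $v$. For small $\gamma$, Fourier inversion gives the expansion in the theorem, with
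$$\Delta_n=\sum_{\lambda\in\Lambda\setminus\{0\}}a_\lambda\,\tilde\rho\Big(\frac{|\lambda|}{2K\sqrt x}\Big)\cos\Big(2\pi R\sqrt x\,|\lambda|-\frac{\pi D}2\Big),\qquad a_\lambda=\frac{x^{(d-1)/4}\varphi(\zeta_\lambda)J_\lambda(\zeta_\lambda)}{\pi|\lambda|^D}.\tag{11}$$

*The coefficients are positive.* Reversing the scales changes the sign of $\widehat p-\frac12\mathbf 1_d$ and preserves $\widehat V$. It acts linearly on $W$, preserves its law, and maps $(Z_0,Z_1)$ to $(-Z_0,-Z_1)$. Composing with $W\mapsto-W$ shows that $(Z_0,Z_1)$ and $(Z_0,-Z_1)$ have the same law. Hence $J_\lambda(\zeta)$ is real for every $\lambda\in\mathbb R^d$.

Given $Z_0$, the variable $\lambda\cdot Z_1$ is a quadratic polynomial in a Gaussian vector, so its characteristic function has no zeros. Since $J_0=1$, continuity in $\lambda$ gives $J_\lambda(\zeta)>0$. Thus every $a_\lambda$ is positive.

*Oscillation.* Fix $R_0$, and regard (11) as a function $\Sigma(R)$ of real $R\in[R_0,2R_0)$. It has $O(K^d)$ nonzero terms, with bounded coefficients. Let $\ell$ be the least length of a nonzero vector of $\Lambda$. The other lengths are bounded away from $\ell$, so
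$$\frac1{R_0}\int_{R_0}^{2R_0}\Sigma(R)\Big\{1\pm\cos\Big(2\pi R\sqrt x\,\ell-\frac{\pi D}2\Big)\Big\}dR=\pm\frac12\sum_{|\lambda|=\ell}a_\lambda+O(K^d/R_0).$$
The weights in braces are nonnegative and bounded. Hence $\Sigma$ takes a value above $c$ and a value below $-c$, where $c>0$ does not depend on $R_0$.

Finally, $|\Sigma'|=O(K^{d+1})$, and the admissible values of $\sqrt n$ have spacing $O(1/R_0)$. Both values are therefore attained, up to $o(1)$, at admissible $n$. ∎

### A.7. Proof of Theorem 5.1

Let $\widehat G_1$ be $G_1$ evaluated at the empirical laws $\widehat P_S$. By the moment bounds and the description of the coefficients in A.2, the following hold outside an event of negligible probability:

- the matrix $V$ of the bootstrap population is at least $\kappa^3I_d/2$;
- $\widehat G_1(x_\alpha)-G_1(x_\alpha)=O(R^{-1+\varepsilon})$.

Lemma A.2 does not use Assumption 3.2. Applied to the bootstrap population with $T=R^{1/2}$, it gives
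$$E^*\Theta\{n^{1/4}(x_\alpha-Q_n^*)\}=1-\alpha+n^{-1}\widehat G_1(x_\alpha)+O(n^{-2}).$$
Consequently, outside an event of negligible probability,
$$|\widehat x_\alpha-y_n|\le CR^{-3+\varepsilon},\qquad y_n=x_\alpha-\frac{G_1(x_\alpha)}{nG_0'(x_\alpha)} .$$
Up to a negligible term, $P(Q_n\le\widehat x_\alpha)$ therefore lies between the two values $H(y_n\pm CR^{-3+\varepsilon})$. Taylor's formula gives
$$\mathcal E_n(y_n\pm CR^{-3+\varepsilon})=1-\alpha+O(R^{-3+\varepsilon}).$$

Theorem 4.1 now proves part 1. For part 3, both endpoints are $x_\alpha+O(1/n)$, and $R^{-3+\varepsilon}=o(R^{-D})$ when $d\le4$. The claim follows from Theorem 4.2.

For part 2, finite support implies that, outside an event of exponentially small probability,
$$\widehat P_{S_0}\ge\tfrac12P_{S_0}\ge\tfrac\kappa2\,\nu,\qquad\operatorname{Var}_{\nu_l}\{\widehat F_2^{(l)}(X)\}\ge\tfrac\kappa2\quad(l=1,\dots,d).$$
The bootstrap population then satisfies both assumptions with $\kappa/2$. Apply Theorem 4.1 to it, and invert the expansion near $x_\alpha$, where $G_0'>0$. The bootstrap quantile equals
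$$x_\alpha-\frac{\widehat G_1(x_\alpha)}{nG_0'(x_\alpha)}+O(n^{-2}+R^{-D+\varepsilon})=y_n+O(R^{-3+\varepsilon}+R^{-D+\varepsilon}).$$
Bounding it between two nonrandom values, as above, completes the proof. ∎
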